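# A Short Proof of Fast Regression for Block-Vandermonde Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Avron, Sindhwani and Woodruff showed that $\ell_2$ and $\ell_1$ regression on the block-Vandermonde expansion $T_q(A)$ of a tall $n\times d$ matrix $A$ can be solved in less time than it takes to write the expansion down. We give one elementary proof for both norms. The rows are cut into blocks, one random linear combination per block shows which blocks must be kept whole, and every other block is replaced by one of its rows. The analysis of this reduction uses only Hoeffding's inequality, a volume bound and fast polynomial multiplication. It gives time $O(\mathtt{nnz}(A)\log^2 q)+\mathrm{poly}(dq/\varepsilon)$ for both norms, which for $\ell_1$ removes a factor $\log n$ from the original bound.

## 1 Introduction

Let $Z$ be a design matrix with many more rows than columns, and consider the problem

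$$\min_{x\in\mathcal C}\|Zx-b\|_p,\qquad p\in\{1,2\},$$

where $\mathcal C$ is convex. Randomized solvers replace $[Z\ b]$ by a much shorter matrix $S[Z\ b]$ that nearly preserves the norm of every residual. Avron, Sindhwani and Woodruff [1] showed how to do this without forming $Z$ when $Z$ has Vandermonde structure. They treat the two norms by different algorithms, each resting on earlier embedding theorems. This suggests two questions:

○ Can the running times of [1] be derived *from first principles*, without quoting an embedding theorem or a matrix sampling theorem?

○ Can *one argument* serve both norms?

We answer both affirmatively. The matrices in question are as follows.

**Definition 1** *(Vandermonde Matrix) For $a\in\mathbb R^n$, let $V_q(a)$ be the $n\times q$ matrix whose $i$-th row is $(1,a_i,\dots,a_i^{q-1})$.*

**Definition 2** *(Matrix Operator) For $A\in\mathbb R^{n\times d}$ with columns $A_1,\dots,A_d$, let*

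$$T_q(A)=[\,V_q(A_1)\mid\cdots\mid V_q(A_d)\,].$$

**Structured Regression**: *From $A$, $b$, $q$ and $\varepsilon$, find with probability at least $.98$ a vector $x'\in\mathcal C$ such that*

$$\|T_q(A)x'-b\|_p\le(1+\varepsilon)\min_{x\in\mathcal C}\|T_q(A)x-b\|_p .$$

The main result of [1], given there as Theorems 12 and 14, solves the unconstrained problem in time $O(\mathtt{nnz}(A)\log^2q)+\mathrm{poly}(dq/\varepsilon)$ for $p=2$, and in time $O(\mathtt{nnz}(A)\log n\log^2q)+\mathrm{poly}(dq\varepsilon^{-1}\log n)$ for $p=1$.

This paper contributes the following:

○ We prove both bounds from one subroutine and three short lemmas. The proof uses no oblivious subspace embedding, well-conditioned $\ell_1$ basis, Lewis weights, Johnson–Lindenstrauss estimate or matrix concentration inequality.

○ We obtain time $O(\mathtt{nnz}(A)\log^2q)+\mathrm{poly}(dq/\varepsilon)$ for $p=1$ as well as for $p=2$. Convex constraints are handled as in [1].

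Our algorithms differ from those of [1], and the polynomial in the additive term has much higher degree. We offer them as a proof of the running times, and make no claim that they are practical.

## 2 Additive Models, Subspace Embeddings and Row Sampling

The $i$-th entry of $T_q(A)x$ is $f_1(A_{i,1})+\dots+f_d(A_{i,d})$, where the $f_j$ are polynomials of degree below $q$. Structured regression therefore fits a polynomial additive model. Forming the design matrix costs about $q\,\mathtt{nnz}(A)$ operations, and the task is to replace the factor $q$ by $\log^2q$.

For $p=2$, the proof in [1] applies the sparse embedding of Clarkson and Woodruff [4] one hash bucket at a time. That embedding has a short second-moment analysis [12, 14], and for $p=2$ taken alone the resulting proof is comparable in length to ours. Most of the machinery in [1] serves the case $p=1$. Later treatments of structured regression [16, 13] replace this machinery by Lewis weights [6]. In our proof the case $p=1$ needs no additional lemma (Table 1).

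| Proof | Tools for $p=2$ | Further tools for $p=1$ |
|---|---|---|
| Avron et al. [1] | Sparse embedding; Hadamard embedding (dispensable); fast Vandermonde products | Exponential $\ell_1$ embedding [17]; well-conditioned bases; Gaussian row-norm estimates; $\ell_1$ sampling theorem [7] |
| Shi and Woodruff [16] (extra $\log n$ for $p=2$) | Repeated halving [5]; leverage score sampling; Johnson–Lindenstrauss; fast Vandermonde products | Computation of Lewis weights and their sampling theorem [6] |
| Li et al. [11] (unstructured matrices) | Gaussian block projections; backward recovery pass; Johnson–Lindenstrauss; matrix Chernoff | $\ell_p$ sampling theorem [7] |
| This paper | Hoeffding's inequality; volume bound; polynomial multiplication | None |

Table 1: What each proof uses to reduce the number of rows.

The closest earlier work is that of Li, Miller and Peng [11], which contains three of the ideas used here. Random combinations of a block of rows reveal its leverage. Leverage scores for $\ell_2$ can drive an iterated $\ell_p$ reduction. And once the number of rows has dropped by a polynomial factor, dense linear algebra is affordable.

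Our simplification is to *avoid estimating sampling probabilities*. We make one yes-or-no decision per block and then sample uniformly. The decision is justified by conditioning on all but one random coefficient, as in Freivalds' test [8]. The sampling is justified by concentration over a net, an argument that goes back to Schechtman [15]. A division of rows into heavy and light also appears in the analysis of [4]. Computing power sums through a generating function is classical; see [2] for fast Vandermonde products and further references.

## 3 Fast Structured Regression with Block Sampling

As in [1], we count exact arithmetic operations, assume $\mathtt{nnz}(A)\ge n$, and state running times for the unconstrained problem. We take $n,q\ge2$ and $0<\varepsilon\le1$. The matrix $[T_q(A)\ b]$ has $k=dq+1\ge3$ columns.

### 3.1 Background

Write $M^i$ for the $i$-th row of $M$. We say that $S$ has *distortion $\eta$ on $M$* if

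$$(1-\eta)\|y\|_p\le\|Sy\|_p\le(1+\eta)\|y\|_p\quad\text{for all }y\in\mathrm{range}(M).$$

It suffices to achieve distortion $\varepsilon/10$ on $[T_q(A)\ b]$. Every residual lies in the range of this matrix, and $\frac{1+\varepsilon/10}{1-\varepsilon/10}(1+\varepsilon/2)\le1+\varepsilon$. So any $x'\in\mathcal C$ that minimizes $\|S(T_q(A)x-b)\|_p$ to within a factor $1+\varepsilon/2$ solves the original problem.

#### 3.1.1 Leverage Scores

For an $m\times k$ matrix $M$, define the *score* of row $i$ by

$$\lambda_i(M)=\max\{|y_i| : y\in\mathrm{range}(M),\ \|y\|_2\le1\}.$$

If the columns of $U$ are an orthonormal basis of $\mathrm{range}(M)$, then $\lambda_i(M)=\|U^i\|_2$ by Cauchy–Schwarz, so $\lambda_i(M)^2$ is the usual leverage score. Gram–Schmidt therefore computes all scores in $O(mk^2)$ time, and

$$\sum_i\lambda_i(M)^2\le k. \tag{1}$$

#### 3.1.2 Concentration and Nets

**Fact 3 (Hoeffding [10])** *If $X$ is a sum of independent random variables $X_j\in[0,c_j]$, then $\Pr[|X-\mathbb EX|>u]\le2\exp(-2u^2/\sum_jc_j^2)$ for all $u>0$.*

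**Fact 4** *For $0<\delta\le1$, the unit sphere of a normed space of dimension at most $k$ contains a $\delta$-net of at most $(3/\delta)^k$ points.*

Indeed, a maximal $\delta$-separated subset is a $\delta$-net. The open balls of radius $\delta/2$ about its points are disjoint and lie in the ball of radius $3/2$, and comparing volumes gives the bound.

#### 3.1.3 Fast Polynomial Multiplication

**Fact 5 (FFT; see [9, Chapter 8])** *Two real polynomials of degree at most $D$, where $D\ge2$, can be multiplied in $O(D\log D)$ time.*

### 3.2 Main Lemmas

Both norms use the following subroutine.

---

**Algorithm 1** Shrink

1. **Input:** An $m\times k$ matrix $M$, an integer $L\ge k^2\ge 9$, and $p\in\{1,2\}$.
2. **Output:** A matrix $SM$ consisting of rescaled rows of $M$.
3. Cut $\{1,\dots,m\}$ into $t=\lceil m/L\rceil$ blocks $B_1,\dots,B_t$ of at most $L$ consecutive indices.
4. Draw $g_1,\dots,g_m$ independently and uniformly from $\{1,2,\dots,L^{14}\}$. Compute $GM$, where $G$ is the $t\times m$ matrix with $(Gy)_j=\sum_{i\in B_j}g_iy_i$.
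5. *Mark* the block $B_j$ if $\lambda_j(GM)\ge L^{-21}$.
6. Keep all rows of the marked blocks. From each unmarked block $B_j$, independently, keep one uniformly random row and multiply it by $|B_j|^{1/p}$.

---

By (1) applied to $GM$, at most $kL^{42}\le L^{43}$ blocks are marked. So the number of output rows is always at most

$$t+(L-1)L^{43}\le m/L+L^{44}. \tag{2}$$

Call row $i$ *heavy* if $\lambda_i(M)\ge L^{-6}$. The matrix $G$ need not preserve norms, or even the rank of $M$. Its only role is to locate the heavy rows.

**Lemma 6 (Heavy Rows Are Marked)** *With probability at least $1-1/L$, every heavy row lies in a marked block.*

**Proof:** Let $i\in B_j$ be heavy, and fix $y\in\mathrm{range}(M)$ with $\|y\|_2=1$ and $y_i\ge L^{-6}$. Condition on all coefficients except $g_i$. The $L^{14}$ possible values of $(Gy)_j$ are spaced $y_i$ apart, so at most one of them has absolute value below $y_i/2$. Also $\|Gy\|_2\le L^{14}\sqrt L$ always, by Cauchy–Schwarz in each block. Since $Gy\in\mathrm{range}(GM)$, except with probability $L^{-14}$ we have

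$$\lambda_j(GM)\ge\frac{|(Gy)_j|}{\|Gy\|_2}\ge\frac{L^{-6}}{2L^{14}\sqrt L}\ge L^{-21}.$$

By (1) there are at most $kL^{12}\le L^{13}$ heavy rows, and a union bound finishes the proof. ∎

**Lemma 7 (Shrink Preserves Norms)** *With probability at least $1-2/L$, the matrix $S$ has distortion $2/L$ on $M$.*

**Proof:** Fix any $g$ for which the event of Lemma 6 holds, and fix $y\in\mathrm{range}(M)$ with $\|y\|_p=1$. Because $\|y\|_2\le\|y\|_p$, every index $i$ in an unmarked block satisfies $|y_i|^p\le|y_i|\le L^{-6}$.

The random variable $\|Sy\|_p^p$ has mean $1$. The marked blocks contribute a constant to it. Each unmarked block $B_j$ contributes an independent term in $[0,c_j]$, where $c_j=L\max_{i\in B_j}|y_i|^p$. We have $c_j\le L^{-5}$ and $\sum_jc_j\le L$, so $\sum_jc_j^2\le L^{-4}$. Since $|u-1|\le|u^p-1|$ for $u\ge0$, Fact 3 gives

$$\Pr\big[\,\big|\|Sy\|_p-1\big|>1/L\,\big]\le2e^{-2L^2}.$$

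By Fact 4, the $\ell_p$ unit sphere of $\mathrm{range}(M)$ has an $L^{-2}$-net of at most $(3L^2)^L\le e^{L^2}$ points. So except with probability $2e^{-L^2}\le1/L$, every net point $y'$ satisfies $|\|Sy'\|_p-1|\le1/L$.

Finally, $\|Sv\|_p\le L\|v\|_p$ for every $v$, because $S$ selects distinct coordinates and scales each by at most $L$. Moving from a unit vector $y$ to its nearest net point thus changes $\|Sy\|_p$ by at most $1/L$, and $|\|Sy\|_p-1|\le2/L$ on the whole sphere. ∎

The Vandermonde structure is needed only to carry out Step 4 quickly.

**Lemma 8 (Efficient Block Sums of $T_q(A)$)** *For any partition of the rows into $t$ blocks and any real coefficients $g_i$, the product $G\,T_q(A)$ can be computed in $O(\mathtt{nnz}(A)\log^2q+tdq^2)$ time.*

**Proof:** For each block $B$ and each column $a$ of $A$, we need the sums $\sum_{i\in B}g_ia_i^r$ for $0\le r<q$. The sums with $r=0$ do not depend on the column, so computing and recording them takes $O(n+td)$ time. The others are coefficients of the power series

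$$\sum_{i\in B,\ a_i\ne0}\frac{g_i}{1-a_iz}.$$

Suppose this sum has $s$ terms. Add them in pairs, then add the results in pairs, and so on, using $P/Q+P'/Q'=(PQ'+P'Q)/(QQ')$ and reducing all polynomials modulo $z^q$. The reduction is valid because every denominator has constant term $1$. Round $h$ performs $O(s/2^h)$ multiplications in degree at most $\min(2^h,q)$. By Fact 5 the total cost is

$$O\Big(s\log q\sum_{h\ge1}\min(1,q/2^h)\Big)=O(s\log^2q).$$

Long division gives the first $q$ coefficients of the final fraction in $O(q^2)$ time. Over the $td$ pairs $(B,a)$, the values of $s$ add up to $\mathtt{nnz}(A)$. ∎

Now apply SHRINK to $M=[T_q(A)\ b]$, given implicitly by $A$ and $b$. Step 4 is Lemma 8, plus $O(n)$ time for $Gb$. Step 5 costs $O(tk^2)$, and Step 6 costs $O(k)$ per output row. Since $L\ge k^2$, we have $tdq^2\le tk^2\le n+k^2$. By (2), SHRINK therefore writes out $SM$ explicitly in time

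$$O(\mathtt{nnz}(A)\log^2q)+\mathrm{poly}(L). \tag{3}$$

On an explicit $m\times k$ matrix it takes $O(mk^2)$ time.

### 3.3 Fast $\ell_2$-regression

For least squares, one call to SHRINK is enough.

**Theorem 9** *Structured regression with $p=2$ can be solved with probability at least $.99$ in time*

$$O(\mathtt{nnz}(A)\log^2q)+\mathrm{poly}(dq/\varepsilon).$$

**Proof:** Apply SHRINK to $[T_q(A)\ b]$ with $L=\lceil100k^2/\varepsilon\rceil$, in the time given by (3). By Lemma 7, with probability at least $.99$ the distortion is at most $\varepsilon/10$. Solve the reduced problem exactly by Gram–Schmidt. By (2), this takes $O(k^2(n/L+L^{44}))=O(n)+\mathrm{poly}(k/\varepsilon)$ time. ∎

#### 3.3.1 Logarithmic Dependence on $1/\varepsilon$

For completeness we recover the high-accuracy variant of [1] by the usual preconditioning argument. Nothing else depends on this subsection. Theorem 13 of [1] is printed without a factor $\log^2q$, although its proof spends that factor in every iteration. We prove the bound with the factor, and do not claim the printed one.

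We use the transposition principle [2]: a linear straight-line program of length $\ell$ for multiplication by an $r\times s$ matrix can be reversed to give one of length $O(\ell+r+s)$ for multiplication by its transpose.

**Theorem 10** *For $\varepsilon\le1/2$, structured regression with $p=2$ can be solved with probability at least $.99$ in time $O(\mathtt{nnz}(A)\log^2q\,\log(1/\varepsilon))+\mathrm{poly}(dq)$.*

**Proof:** Let $Z=T_q(A)$. If $n\le k^2$, solve the problem exactly. Otherwise, Lemma 8 with a single block computes $g\mapsto Z^Tg$ in $O(\mathtt{nnz}(A)\log^2q)$ time. The denominators in that computation depend only on $A$, and the remaining operations are linear in $g$. By transposition, $x\mapsto Zx$ has the same cost.

Run SHRINK on $[Z\ b]$ with $L=100k^2$, and suppose the conclusion of Lemma 7 holds. Then $Z$ and $SZ$ have the same null space. Gram–Schmidt on $SZ$ gives a matrix $W$ such that $SZW$ has orthonormal columns and $F=ZW$ has the same range as $Z$. The distortion bound implies $\|I-F^TF\|_2\le1/2$.

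Let $u^\star$ minimize $\|Fu-b\|_2$, with value $\rho$. Start from the solution $u$ of the reduced problem. It satisfies $\|Fu-b\|_2\le\sqrt2\rho$, so $e=F(u-u^\star)$ has norm at most $\rho$ by Pythagoras. The update $u\leftarrow u+F^T(b-Fu)$ replaces $e\in\mathrm{range}(F)$ by $(I-FF^T)e$, whose norm is at most half as large. After $\lceil\log_2(1/\varepsilon)\rceil$ updates, $x'=Wu$ has residual at most $(1+\varepsilon)\rho$. Each update takes one product with $Z$, one with $Z^T$, and $O(n+k^2)=O(n)$ further operations. ∎

### 3.4 Fast $\ell_1$-regression

For $p=1$ we repeat SHRINK until the problem is small.

---

**Algorithm 2** RepeatedShrink

1. **Input:** $A$, $b$, $q$, $\varepsilon$ and $p$.
2. **Output:** With probability at least $.99$, a $(1+\varepsilon)$-approximate solution $x'$.
3. Set $R=\lceil\log_2n\rceil$, $L=\lceil100k^2R/\varepsilon\rceil$ and, implicitly, $M=[T_q(A)\ b]$.
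4. Repeat $R$ times, with fresh randomness: $M\leftarrow\text{SHRINK}(M,L,p)$.
5. Write $M=[Z'\ b']$, and return a $(1+\varepsilon/2)$-approximate minimizer of $\|Z'x-b'\|_p$.

---

**Theorem 11** *Algorithm* REPEATEDSHRINK *solves structured regression with $p=1$ with probability at least $.99$ in time*

$$O(\mathtt{nnz}(A)\log^2q)+\mathrm{poly}(dq/\varepsilon).$$

**Proof:** Apply Lemma 7 to each round, conditioning on the earlier rounds. With probability at least $1-2R/L\ge.99$, all rounds have distortion $2/L$. Their composition then changes norms by a factor between $(1-2/L)^R\ge1-\varepsilon/10$ and $(1+2/L)^R\le1+\varepsilon/10$. This proves correctness.

By (2) and induction, at most $n/L^r+2L^{44}$ rows remain after round $r$. The first round takes the time in (3). The later rounds act on explicit matrices, and together cost

$$O\Big(k^2\sum_{r=1}^{R}\big(n/L^r+2L^{44}\big)\Big)=O(n)+\mathrm{poly}(L).$$

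Step 5 is a linear program built from at most $1+2L^{44}$ rows, and takes $\mathrm{poly}(L)$ time (see the first remark below). Finally, for every constant $c$,

$$(k\varepsilon^{-1}\log n)^c\le(\log n)^{2c}+(k/\varepsilon)^{2c},$$

so $\mathrm{poly}(L)=O(n)+\mathrm{poly}(k/\varepsilon)$. ∎

**Remark (The Small Problem):** Like [1], we end with an $\ell_1$ problem of polynomial size, say with $m$ rows. Solving it needs no assumption on bit lengths. After orthonormalizing and subtracting the least squares fit, it reads $\min_u\|Uu-c\|_1$ with $U^TU=I$ and $U^Tc=0$. Its value is at least $\|c\|_2$, its objective is $\sqrt m$-Lipschitz, and any minimizer satisfies $\|u\|_2\le\|Uu-c\|_1\le\sqrt m\|c\|_2$. For a convex $K$-Lipschitz function on a ball of radius $D$, the projected subgradient method has error at most $KD/\sqrt T$ after $T$ steps [3, Theorem 3.2]. Hence $\lceil4m^2/\varepsilon^2\rceil$ steps suffice.

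**Remark (Constrained Regression):** The analysis of Steps 3 and 4 of Algorithm 2 holds for both values of $p$, and it controls the residual of every $x$ simultaneously. So in the same time these steps reduce any constrained instance to one with $\mathrm{poly}(dq\varepsilon^{-1}\log n)$ rows and the same set $\mathcal C$. Step 5 then minimizes over $\mathcal C$.

## References

[1] H. Avron, V. Sindhwani, and D. P. Woodruff. Sketching structured matrices for faster nonlinear regression. In *NIPS*, 2013.

[2] A. Bostan, G. Lecerf, and É. Schost. Tellegen's principle into practice. In *ISSAC*, 2003.

[3] S. Bubeck. Convex optimization: algorithms and complexity. *Foundations and Trends in Machine Learning*, 8, 2015.

[4] K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. In *STOC*, 2013.

[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

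[6] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[7] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM Journal on Computing*, 38, 2009.

[8] R. Freivalds. Probabilistic machines can use less running time. In *IFIP Congress*, 1977.

[9] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, third edition, 2013.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[11] M. Li, G. L. Miller, and R. Peng. Iterative row sampling. In *FOCS*, 2013. arXiv:1211.2713.

[12] X. Meng and M. W. Mahoney. Low-distortion subspace embeddings in input-sparsity time and applications to robust linear regression. In *STOC*, 2013.

[13] R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff, and S. Zhou. Fast regression for structured inputs. In *ICLR*, 2022. arXiv:2203.07557.

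[14] J. Nelson and H. L. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. In *FOCS*, 2013.

[15] G. Schechtman. More on embedding subspaces of $L_p$ in $\ell_r^n$. *Compositio Mathematica*, 61, 1987.

[16] X. Shi and D. P. Woodruff. Sublinear time numerical linear algebra for structured matrices. In *AAAI*, 2019. arXiv:1912.06060.

[17] D. P. Woodruff and Q. Zhang. Subspace embeddings and $\ell_p$-regression using exponential random variables. In *COLT*, 2013.
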